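# Characterization of $\mathcal H_\infty$ norms for time-varying delay systems, with level set pencils of optimal order in the periodic case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michiels and Gumussoy related the singular values of a time-invariant retarded system to the imaginary axis eigenvalues of an infinite-dimensional operator. We extend this characterization to uniformly exponentially stable retarded systems whose coefficients and state delays are arbitrary bounded measurable functions of time. We then reduce it to finite dimensions at every level above the norm of the feedthrough term. For periodic systems, the inertia of a finite Hermitian matrix gives the exact number of singular values above the level. For any time dependence, a delay-free model of order
$$O\!\left(nR\,\frac{\log(R\kappa/\varepsilon)}{\log\log(R\kappa/\varepsilon)}\right)$$
decides whether the $L^2$ gain is below the level, up to a small one-sided relative error $\varepsilon$. Here $n$ is the state dimension, $R$ measures the coefficients on the time scale of the delays, and $\kappa$ is a stability constant. The bound does not depend on the number of delays, the period or the regularity of the data. In the periodic case the test is a symplectic eigenvalue problem that also locates the level crossings. Among pencils with this property, its worst-case order is optimal up to a constant factor, for $n\ge2$, $R\ge33$, $\kappa$ a sufficiently large constant and $\varepsilon$ small.

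## 1. Introduction

Level set methods compute an $\mathcal H_\infty$ norm by repeatedly asking whether a given number $\xi$ is a singular value of the frequency response. For systems without delay, the answer can be read from a Hamiltonian matrix [5]. In this article we study the same question for the system
$$
\begin{aligned}
\dot x(t)&=\sum_{i=1}^m A_i(t)\,x(t-\tau_i(t))+B(t)u(t),\\
y(t)&=\sum_{i=1}^m C_i(t)\,x(t-\tau_i(t))+D(t)u(t-\tau_0),
\end{aligned}\tag{1.1}
$$
where $x(t)\in\mathbb C^n$ and the data are only bounded and measurable. Delays may vanish, and switched coefficients and sampling are included. The $\mathcal H_\infty$ norm of (1.1) is its induced $L^2$ norm, denoted by $\|G\|$.

For constant data, Michiels and Gumussoy [15] proved the following.

**Proposition 1.1.** *Let $G(j\omega)=C(j\omega I-A_0-\sum_iA_ie^{-j\omega\tau_i})^{-1}B+De^{-j\omega\tau_0}$ be the frequency response of a stable system. Let $\xi>0$, with $D^TD-\xi^2I$ nonsingular. Then $\xi$ is a singular value of $G(j\omega)$ exactly when $j\omega$ is an eigenvalue of an explicit derivative operator $\mathcal L_\xi$ with a nonlocal boundary condition.*

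The operator $\mathcal L_\xi$ has finitely many imaginary eigenvalues. In [15] they are approximated by spectral collocation, with an order chosen from a cut-off frequency. Later work treats delay differential algebraic equations [11], uncertain parameters [1], and other discretizations and their convergence [16, 17]. All of it concerns time-invariant systems.

Exact gain tests are known for periodic systems without delay [6, 7] and for sampled-data systems [2]. For periodic delay systems there is a well developed spectral theory of stability [12, 14, 18]. We know of no earlier level set test for (1.1) with a bound on its order, even for periodic coefficients and constant delays.

The difficulty is that time-varying coefficients mix all frequencies, so no cut-off frequency is available, and solutions need not be smooth. We obtain three results.

1. Proposition 1.1 extends to (1.1) (Theorem 2.1). For periodic systems and levels above the norm of $D$, the inertia of a finite Hermitian matrix counts exactly the singular values above the level (Theorem 2.6).
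2. At such levels, and for any time dependence, a delay-free model of order $O(nR\ell)$ gives a test with error $O(R^6\kappa^2\ell^{-\ell})$. Every level that the test accepts is a true upper bound (Theorems 4.2 and 4.3).
3. For periodic systems, this relation between order and accuracy is optimal in the worst case among pencils that locate all level crossings (Theorem 5.2). In particular, no exact pencil of bounded order exists.

Several ingredients have close relatives elsewhere. Sieber and Szalai [18] obtain characteristic matrices of periodic delay equations by eliminating a contractive part on a fine mesh, and we apply this idea to the Hamiltonian problem. Exponential localization for rough coefficients, and low rank obtained by crossing several layers, are known for elliptic equations [3, 13]. Our mesh is of Birman–Solomyak type [4], and the counting argument is a form of the Birman–Schwinger principle. The realization of time-varying systems from Hankel operators is developed in [8].

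Section 2 contains the exact characterizations and Section 3 the approximation. The tests are given in Section 4. Section 5 proves the lower bound, and Section 6 discusses the scope of the results.

### Notations and assumptions

| Symbol | Meaning |
|---|---|
| $j$ | imaginary unit |
| $L^2$, $H^1$ | Lebesgue and Sobolev spaces of vector functions on $\mathbb R$ |
| $\sigma_i(X)$ | $i$th largest singular value |
| $n_+(X)$, $n_0(X)$ | positive index and nullity of a self-adjoint operator |
| $X\succ0$ | $X\ge\gamma I$ for some $\gamma>0$ |
| $p\lesssim q$ | $p\le Cq$ for an absolute constant $C$ |
| $\Lambda(x)$ | least positive integer $\ell$ with $\ell^\ell\ge x$ |

We have $\Lambda(x)\sim\log x/\log\log x$ as $x\to\infty$, and $\Lambda(xy)\le\Lambda(x)+\Lambda(y)$.

**Assumption 1.2.** The coefficients are bounded Borel functions. The delays $\tau_1,\dots,\tau_m$ are Borel functions with values in $[0,1]$, and $\tau_0\in[0,1]$ is constant.

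The bound $1$ only fixes the unit of time. Let $\mathbf Ax$ be the sum in the first line of (1.1). Advancing the output by $\tau_0$ does not change singular values. We therefore let $(\mathbf Cx)(t)$ be the sum in the second line evaluated at time $t+\tau_0$, and write $D(t)$ for $D(t+\tau_0)$. The values $(\mathbf Ax)(t)$ and $(\mathbf Cx)(t)$ depend only on $x|_{[t-1,t+1]}$. By the Sobolev inequality, both operators are bounded from $H^1$ to $L^2$.

**Assumption 1.3.** The operator $\Delta=\frac d{dt}-\mathbf A:H^1\to L^2$ is invertible, and $\|\Delta^{-1}\|\le\kappa$ with $\kappa\ge1$.

By variation of constants, this holds for every uniformly exponentially stable system. We put
$$G=\mathbf C\Delta^{-1}B+D,\qquad \|D\|=\sup_t\|D(t)\|.$$
Let $a,b,c$ be positive upper bounds for $\sum_i\|A_i(t)\|$, $\|B(t)\|$ and $\sum_i\|C_i(t)\|$. For a level $\xi>\|D\|$, define
$$
\beta=\xi-\|D\|,\qquad R=1+a+bc/\beta. \tag{1.2}
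$$

We divide the time axis into *cells* $I_k=[kh,(k+1)h)$, where $2\le h\le4$. The blocks of an operator $X$ with respect to the cells are written $X_{ik}$.

In the *periodic case* all data have period $T$. Passing to a multiple of the period, we assume $T\ge2$, and we choose $h$ so that $T=Kh$ with $K$ an integer.

An operator is called *periodic* if it commutes with translation by $T$ and its blocks decay exponentially away from the diagonal. For $|z|=1$, such an operator acts on the functions satisfying $f(t+T)=zf(t)$, normed in $L^2(0,T)$. We denote this action by $X(z)$. Fourier series in the period index turn $X$ into multiplication by $X(z)$, which is analytic near the unit circle. Consequently, products, adjoints and inverses of periodic operators are periodic, operator inequalities pass to each $X(z)$, and $\|X\|=\max_{|z|=1}\|X(z)\|$.

The operator $G(z)$ is the frequency response. By the Arzelà–Ascoli theorem, $G(z)-D$ is compact. Thus, for $\xi>\|D\|$, the number
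$$\nu(z,\xi)=\#\{\text{singular values of }G(z)\text{ larger than }\xi\},$$
counted with multiplicity, is finite.

## 2. Theoretical basis

We use two elementary facts about a self-adjoint $2\times2$ block operator $Z$ with $Z_{22}$ invertible.

- $Z$ is invertible if and only if its Schur complement $Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}$ is. Their kernels are isomorphic.
- If $Z$ depends smoothly on a parameter and $Z'\ge0$, then the Schur complement is nondecreasing. Indeed, its derivative is $\Psi^*Z'\Psi$ with $\Psi=\begin{bmatrix}I\\-Z_{22}^{-1}Z_{21}\end{bmatrix}$.

### 2.1. Relations with a Hamiltonian system

We parametrize $x\in H^1$ by $w\in L^2$ through the mutually inverse formulas
$$
w(t)=\dot x(t)+\frac{x(kh)}h,\qquad
x(t)=\int_{kh}^tw+\frac{(k+1)h-t}{h}\int_{I_{k-1}}w,\qquad t\in I_k. \tag{2.1}
$$
Write $x=\iota w$. Since $\sum_k\sup_{I_k}|x|^2\lesssim\|x\|_{H^1}^2$, both $\iota$ and $\iota^{-1}$ have norm $\lesssim1$. Set
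$$\mathcal A=I-\Delta\iota,\qquad \mathcal C=\mathbf C\iota.$$
Then $\mathcal Aw=\mathbf Ax+x(kh)/h$ on $I_k$, and $G=\mathcal C(I-\mathcal A)^{-1}B+D$. Define
$$
\mathcal M_0=-\begin{bmatrix}0&I-\mathcal A^*\\ I-\mathcal A&0\end{bmatrix},\quad
\Gamma=\begin{bmatrix}0&\mathcal C^*\\ B&0\end{bmatrix},\quad
\Theta=\begin{bmatrix}\xi I&-D^*\\-D&\xi I\end{bmatrix},\quad
\mathcal G=\begin{bmatrix}0&G^*\\ G&0\end{bmatrix}.
$$
Multiplying out gives
$$
-\Gamma^*\mathcal M_0^{-1}\Gamma-\Theta=\mathcal G-\xi I. \tag{2.2}
$$

If $D^*D-\xi^2I$ has a bounded inverse, so does $\Theta$. We then put
$$\mathcal M_s=\mathcal M_0+s\,\Gamma\Theta^{-1}\Gamma^*\quad(0\le s\le1),\qquad \mathcal M=\mathcal M_1.$$
The equation $\mathcal M(w,p)=0$ is the *Hamiltonian system*
$$
\Delta x=Bu,\qquad
\int\langle\Delta\phi,p\rangle\,dt=\int\langle\mathbf C\phi,v\rangle\,dt,\qquad
\begin{bmatrix}u\\v\end{bmatrix}=\Theta^{-1}\begin{bmatrix}B^*p\\ \mathbf Cx\end{bmatrix}. \tag{2.3}
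$$
Here $x=\iota w\in H^1_{\rm loc}$, $p\in L^2_{\rm loc}$, and $\phi$ ranges over the compactly supported functions in $H^1$. The adjoint equation is written weakly because $p$ may jump, for instance under sampling.

**Theorem 2.1.** *Let Assumptions 1.2 and 1.3 hold, and let $\xi>0$ be such that $D^*D-\xi^2I$ has a bounded inverse. Then $\xi^2$ is in the spectrum of $G^*G$ if and only if $\mathcal M$ is not invertible.*

*In the periodic case, for $|z|=1$, the multiplicity of $\xi$ as a singular value of $G(z)$ equals the dimension of the space of solutions of (2.3) with $(x,p)(t+T)=z\,(x,p)(t)$.*

**Proof.** By (2.2), the two Schur complements of
$$\begin{bmatrix}-\Theta&\Gamma^*\\ \Gamma&\mathcal M_0\end{bmatrix}$$
are $\mathcal G-\xi I$ and $\mathcal M$. In turn, $\xi^{-1}(G^*G-\xi^2I)$ is a Schur complement of $\mathcal G-\xi I$. This proves the first statement. The same identities hold at each $z$, and (2.1) preserves the condition $f(t+T)=zf(t)$. Comparing kernels gives the second statement. $\square$

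**Remark 2.2.** For constant data, the correspondence $(x,p)\mapsto(u,v)$ commutes with all translations. It therefore matches the solutions proportional to $e^{j\omega t}$ on both sides. In the setting of Proposition 1.1, eliminating $u$ and $v$ from (2.3) gives for $(x,\xi p)$ the equation that defines the domain of $\mathcal L_\xi$ in [15]. Thus Theorem 2.1 contains Proposition 1.1.

### 2.2. Elimination of the fine scales

From now on $\xi>\|D\|$. The substitution
$$
(B,C_i,D,\xi)\leftarrow(B/b,\ bC_i/\beta,\ D/\beta,\ \xi/\beta) \tag{2.4}
$$
divides $G$ by $\beta$ and preserves $R$ and $\kappa$. In the constructions and proofs of Sections 2–4 we assume it has been made. Then
$$\beta=1,\qquad\|B\|\le1,\qquad a+c\le R,\qquad\Theta\ge I.$$
Write $\mathcal Yw=(\mathcal Aw,\mathcal Cw)$.

**Lemma 2.3.** *We have $\|\mathcal Y\|\lesssim R$. For every integer $N\ge1$, each cell can be divided into $N$ intervals so that*
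$$\|\mathcal Yw\|\le\frac{3R}N\|w\|$$
*whenever $w\in L^2$ has mean zero on all these intervals.*

**Proof.** Define a measure on $\mathbb R$ by
$$\mu(E)=R\sum_i\int\big(\|A_i(t)\|+\|C_i(t)\|\big)\mathbf 1_E(t-\tau_i(t))\,dt.$$
The Cauchy–Schwarz inequality gives
$$\|\mathbf Ax\|^2+\|\mathbf Cx\|^2\le\int|x|^2d\mu.$$
Moreover, $\mu(I_k)\le R^2(h+1)\le5R^2$. The first assertion follows from the Sobolev inequality.

The measure $dt/4+\mu/(5R^2)$ has mass at most $2$ on $I_k$. Cut $I_k$ at its $N$-quantiles, adding arbitrary points if some of them coincide. Each resulting open interval $\mathcal I$ has mass at most $2/N$. By the arithmetic-geometric mean inequality,
$$|\mathcal I|\,\mu(\mathcal I)\le20R^2/N^2.$$

If $w$ has mean zero on every interval, then $x=\iota w$ vanishes at all mesh points. Hence $\dot x=w$, $\mathcal Aw=\mathbf Ax$, and atoms of $\mu$ at mesh points do not contribute. Also
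$$\sup_{\mathcal I}|x|^2\le\tfrac14|\mathcal I|\int_{\mathcal I}|w|^2.$$
Summing over the intervals gives $\|\mathcal Yw\|^2\le5R^2N^{-2}\|w\|^2$. $\square$

We record the bounds
$$
\|\Gamma\|\lesssim R,\qquad\|\mathcal M\|\lesssim R^2,\qquad
\rho:=\|\mathcal M_0^{-1}\|=\|\iota^{-1}\Delta^{-1}\|\lesssim\kappa. \tag{2.5}
$$

Fix the mesh of Lemma 2.3 with $N=\lceil200R\rceil$, choosing it periodically in the periodic case. The *coarse space* $\mathcal E$ consists of the pairs $(w,p)\in L^2$ that are constant on each mesh interval. It has dimension $2nN$ per cell. Its orthogonal complement is the *fine space* $\mathcal F$. Let $F_s$ be the compression of $\mathcal M_s$ to $\mathcal F$.

**Lemma 2.4.** *For $0\le s\le1$, we have $(\mathcal M_s)_{ik}=0$ if $|i-k|>2$. Furthermore $F_s=J_s+E_s$, where $J_s$ is block diagonal, $E_s$ is block tridiagonal, $\|J_s^{-1}\|\le2$ and $\|E_s\|\le0.06$. In particular, $F_s$ is invertible.*

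**Proof.** If $w$ is supported on $I_k$, then $\iota w$ is supported on $[kh,(k+2)h]$, and $\mathcal Yw$ on $[kh-1,(k+2)h+1]$. The operators $B$ and $\Theta^{-1}$ act pointwise and $h\ge2$, so the first claim follows.

Let $Q$ be the orthogonal projection onto the functions with mean zero on every mesh interval. Denote the four blocks of $\Theta^{-1}$ by $\Theta^{11},\dots,\Theta^{22}$. Define $Y(w,p)=\mathcal Yw$ on $\mathcal F$. Expanding $\mathcal M_s$ gives $F_s=J_s+E_s$, with
$$
J_s=\begin{bmatrix}0&-I\\-I&sQB\Theta^{11}B^*Q\end{bmatrix},\quad
E_s=V_sY+Y^*V_s^*,\quad
V_s=\begin{bmatrix}0&\frac s2Q\mathcal C^*\Theta^{22}\\ Q&sQB\Theta^{12}\end{bmatrix}. \tag{2.6}
$$
The lower right entry of $J_s$ has norm at most $1$, so $\|J_s^{-1}\|\le2$. Lemma 2.3 gives $\|\mathcal CQ\|\le\|Y\|\le3/200$. Hence $\|V_s\|\le2$ and $\|E_s\|\le0.06$.

Finally, if $w=Qw$ is supported on $I_k$, then so is $\iota w$. Thus $\mathcal Yw$ is supported on $[kh-1,(k+1)h+1]$, and $E_s$ is block tridiagonal. $\square$

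Let $S_s$ be the Schur complement of $F_s$ in $\mathcal M_s$, and put $F=F_1$, $S=S_1$. With subscripts $\mathrm c$ and $\mathrm f$ for the coarse and fine spaces,
$$
S=\mathcal M_{\rm cc}-\mathcal M_{\rm cf}F^{-1}\mathcal M_{\rm fc}. \tag{2.7}
$$
In the periodic case, $S(z)$ is a Hermitian matrix of size $2nNK$.

### 2.3. Counting singular values

Partition a self-adjoint operator $Z$ on $\mathcal E$ according to the components $(w,p)$. We call $Z$ *admissible* if
$$
Z_{ww}\succ0\quad\text{and}\quad\Sigma(Z):=Z_{pp}-Z_{pw}Z_{ww}^{-1}Z_{wp}\prec0. \tag{2.8}
$$
For $0<\varepsilon<1$, put $\delta=\varepsilon/(C_0R^2\kappa^2)$. By (2.5), the absolute constant $C_0$ can be fixed so that
$$
20\rho\delta\le1,\qquad20\|\Gamma\|^2\rho^2\delta\le\varepsilon. \tag{2.9}
$$

**Proposition 2.5.** *Let $X$ be an operator on $\mathcal E$ with $0\le X\le5\delta I$, and let $Z=S+X$.*

1. *If $X\succ0$, then*
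$$\|G\|\le\xi-\varepsilon\ \Longrightarrow\ Z\text{ is admissible}\ \Longrightarrow\ \|G\|<\xi.$$
2. *If the system and $X$ are periodic, then for $|z|=1$,*
$$
\nu(z,\xi)\le n_+(Z(z))-nNK\le(n_++n_0)(Z(z))-nNK\le\nu(z,\xi-\varepsilon). \tag{2.10}
$$
*For $X=0$, the first inequality is an equality.*

**Proof.** Extend $X$ by zero on $\mathcal F$, and put $W_X=-\Gamma^*(\mathcal M_0+X)^{-1}\Gamma$. This is well defined because $\rho\|X\|\le1/4$. We have
$$W_X-W_0=\int_0^1\Gamma^*(\mathcal M_0+sX)^{-1}X(\mathcal M_0+sX)^{-1}\Gamma\,ds.$$
Together with (2.2) and (2.9), this gives
$$
\mathcal G-\xi I\ \le\ W_X-\Theta\ \le\ \mathcal G-(\xi-\varepsilon/2)I. \tag{2.11}
$$

The operator
$$\begin{bmatrix}-\Theta&\sqrt s\,\Gamma^*\\ \sqrt s\,\Gamma&\mathcal M_0+X\end{bmatrix}$$
has Schur complements $sW_X-\Theta$ and $\mathcal M_s+X$. The latter has Schur complement $S_s+X$. Therefore $S_s+X$ and $sW_X-\Theta$ are invertible for the same $s$, and their kernels are isomorphic. In the periodic case, this also holds at each $z$.

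The family $S_s$ is nondecreasing, since $\mathcal M_s'\ge0$. Like $\mathcal M_0$, the operator $S_0$ has zero $ww$ and $pp$ blocks. Its inverse is a compression of $\mathcal M_0^{-1}$, so $\|S_0^{-1}\|\le\rho$.

*First assertion.* We have $(S_s+X)_{ww}\ge X_{ww}\succ0$. Thus $\Sigma_s=\Sigma(S_s+X)$ is defined, continuous and nondecreasing in $s$. From
$$X_{ww}^{-1}\ge4\rho I,\qquad \|(S_0+X)_{wp}\,g\|\ge\frac3{4\rho}\|g\|,$$
we get
$$\Sigma_0\le\Big(\frac1{4\rho}-\frac9{4\rho}\Big)I\prec0.$$
It follows that $\Sigma_1\prec0$ exactly when $\Sigma_s$ is invertible for every $s\in[0,1]$. Equivalently, every $sW_X-\Theta$ is invertible. This means that $\Theta^{-1/2}W_X\Theta^{-1/2}$ has no spectrum in $[1,\infty)$, that is, $W_X-\Theta\prec0$. The largest spectral point of $\mathcal G$ is $\|G\|$, so (2.11) proves the assertion.

*Second assertion.* The operator $W_0(z)$ is compact because $G(z)-D$ is, and $W_X(z)-W_0(z)$ has finite rank. Hence $\Theta^{-1/2}W_X(z)\Theta^{-1/2}$ is compact. For $0<s\le1$, the multiplicity of $1/s$ as an eigenvalue of this operator is the nullity of $S_s(z)+X(z)$. In particular, that nullity is nonzero for only finitely many $s$.

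The ordered eigenvalues of $S_s(z)+X(z)$ are continuous and nondecreasing in $s$, so each vanishes at most once. The invertible off-diagonal matrix $S_0(z)$ has $nNK$ eigenvalues of each sign. Adding $X(z)$ does not change this, because $\rho\|X\|<1$. Counting the sign changes for $0<s<1$ yields
$$
n_+(Z(z))=nNK+n_+(W_X(z)-\Theta),\qquad n_0(Z(z))=n_0(W_X(z)-\Theta).
$$
Now (2.10) follows from (2.11) and the minimax principle. For $X=0$, use (2.2). $\square$

Theorem 2.1 and Proposition 2.5 together give the exact reduction.

**Theorem 2.6.** *Let Assumptions 1.2 and 1.3 hold, and let $\xi>\|D\|$. Then $\|G\|<\xi$ if and only if $S+\gamma I$ is admissible for all sufficiently small $\gamma>0$.*

*In the periodic case, for every $|z|=1$, the nullity of $S(z)$ is the multiplicity of $\xi$ as a singular value of $G(z)$, and*
$$\nu(z,\xi)=n_+(S(z))-nNK.$$

## 3. Finite-dimensional approximation

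The blocks of $S$ are finite matrices, but $S$ couples cells at arbitrary distances. We now approximate these couplings by a discrete-time system with few states.

### 3.1. Decay of Hankel singular values

We use the inequalities of Fan and Horn for compact operators [10, Chapter II]:
$$
\sigma_{i+k-1}(X+Z)\le\sigma_i(X)+\sigma_k(Z),\qquad
\prod_{l\le i}\sigma_l(XZ)\le\prod_{l\le i}\sigma_l(X)\sigma_l(Z).
$$

**Lemma 3.1.** *For all $k\in\mathbb Z$ and $i\ge1$, we have $\sigma_i(F_{k,k-1})\le48nR/i$.*

**Proof.** Let $Y_k$ be the restriction of $Y$ to cell $k$. Apply Lemma 2.3 with any number $N'\ge1$ of intervals. Mean zero on these intervals imposes at most $nN'$ linear conditions on $w$. Hence
$$\sigma_{nN'+1}(Y_k)\le3R/N'.$$
For $i>n$, take $N'=\lfloor(i-1)/n\rfloor\ge i/(2n)$. For $i\le n$, use $\|Y_k\|\le3R$. In both cases $\sigma_i(Y_k)\le6nR/i$.

By (2.6), $F_{k,k-1}=V'Y_{k-1}+Y_k^*V''$ with $\|V'\|,\|V''\|\le2$. Fan's inequality gives
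$$\sigma_i(F_{k,k-1})\le\frac{24nR}{\lceil i/2\rceil}\le\frac{48nR}i.\qquad\square$$

For $r\in\mathbb Z$, consider the weighted Hankel operator
$$\Omega_r=\big(2^{i-k}S_{ik}\big)_{i\ge r,\ k<r}.$$

**Proposition 3.2.** *The operators $\Omega_r$ are compact and uniformly bounded. For every integer $\ell\ge1$, put*
$$d=2nN(\ell+3)+\lceil384e\,nR\ell\rceil. \tag{3.1}$$
*Then $d\lesssim nR\ell$, and there is an absolute constant $C_1$ such that*
$$\sigma_{d+1}(\Omega_r)\le C_1R^4\ell^{-\ell}\qquad\text{for all }r.$$

**Proof.** For a block matrix $Z$, write $\tilde Z=(2^{i-k}Z_{ik})$. This operation respects products of banded matrices. By Lemma 2.4,
$$\tilde F=J_1+\tilde E_1,\qquad\|\tilde E_1\|\le(2+1+\tfrac12)\cdot0.06<\tfrac14.$$
A Neumann series shows that $\tilde F$ has an inverse of norm at most $4$. The same holds for its compression $\tilde F_{\ge k}$ to the cells with index at least $k$.

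Comparing the Neumann series for $F$ and $\tilde F$ term by term, we obtain
$$\tilde S=\tilde{\mathcal M}_{\rm cc}-\tilde{\mathcal M}_{\rm cf}\tilde F^{-1}\tilde{\mathcal M}_{\rm fc}.$$
Since $\|\tilde{\mathcal M}\|\lesssim R^2$, we have $\|\Omega_r\|\le\|\tilde S\|\lesssim R^4$.

The columns of $\Omega_r$ with $r-\ell-3\le k<r$ form an operator of rank at most $2nN(\ell+3)$. To treat the other columns, let $\phi\in\mathcal E$ be supported on the cells $k<r-\ell-3$, and put
$$g=\tilde F^{-1}\tilde{\mathcal M}_{\rm fc}\,\phi.$$
By the band structure, $\tilde Fg$ vanishes on the cells $k\ge r-\ell-1$. For each such $k$, the rows with index at least $k$ read
$$\tilde F_{\ge k}\,g_{\ge k}=(-2F_{k,k-1}g_{k-1},0,0,\dots).$$
Thus $g_{\ge k}=U_k\,g_{\ge k-1}$, where $U_k$ does not depend on $\phi$. Lemma 3.1 gives $\sigma_i(U_k)\le384nR/i$. Consequently,
$$g_{\ge r-2}=U\,g_{\ge r-\ell-2},\qquad U=U_{r-2}\cdots U_{r-\ell-1}.$$

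The product $U$ has $\ell$ factors. By Horn's inequality and $i!\ge(i/e)^i$,
$$\sigma_i(U)\le\left(\frac{(384nR)^i}{i!}\right)^{\ell/i}\le\left(\frac{384e\,nR}i\right)^\ell.$$
For $i=\lceil384e\,nR\ell\rceil$, this is at most $\ell^{-\ell}$.

Finally, $\Omega_r\phi$ consists of the rows of $-\tilde{\mathcal M}_{\rm cf}\,g$ with index at least $r$, and these involve only $g_{\ge r-2}$. The remaining columns of $\Omega_r$ therefore factor through the compact operator $U$, with two outer factors of norm $\lesssim R^2$. Fan's inequality completes the proof. $\square$

### 3.2. A delay-free realization

Let $S_-$ be the strictly lower block triangular part of $S$. It is bounded, since $\|S_{ik}\|\le2^{k-i}\|\tilde S\|$.

**Proposition 3.3.** *Suppose that $\sigma_{d+1}(\Omega_r)\le\delta$ for all $r$. Then there is a system*
$$
\eta_{k+1}=\hat A_k\eta_k+\hat B_k\phi_k,\qquad(\hat S_-\phi)_k=\hat C_k\eta_k,\qquad\eta_k\in\mathbb C^d, \tag{3.2}
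$$
*with bounded coefficients, such that $\|\hat A_k\|\le1/2$ and $\|S_--\hat S_-\|\le\delta$. In the periodic case, its coefficients have period $K$.*

**Proof.** Let $\mathcal E_{<r}$ be the part of $\mathcal E$ supported on the cells $k<r$. Let $\Pi_r$ be the orthogonal projection in $\mathcal E_{<r}$ onto $d$ leading right singular vectors of $\Omega_r$. Then $\|\Omega_r(I-\Pi_r)\|\le\delta$. In the periodic case, make these choices over one period and translate them.

For $\phi\in\mathcal E$, define $\eta_r\in\operatorname{ran}\Pi_r$ and $e_r\in\ker\Pi_r$ as the square-summable solution of
$$\eta_{r+1}+e_{r+1}=\tfrac12(\eta_r\oplus\phi_r),$$
and put $(\hat S_-\phi)_r=(\Omega_r\eta_r)_r$. In orthonormal bases of the spaces $\operatorname{ran}\Pi_r$, this is a system (3.2) with $\|\hat A_r\|\le1/2$. By orthogonality,
$$\|\eta_{r+1}\|^2+\|e_{r+1}\|^2=\tfrac14\big(\|\eta_r\|^2+\|\phi_r\|^2\big).$$
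Summing over $r$ gives $\sum_r\|e_r\|^2\le\frac14\|\phi\|^2$.

The weighted past $\phi^{(r)}=(2^{k-r}\phi_k)_{k<r}$ satisfies
$$\phi^{(r+1)}=\tfrac12(\phi^{(r)}\oplus\phi_r),\qquad(S_-\phi)_r=(\Omega_r\phi^{(r)})_r.$$
Subtracting the two recursions yields $\phi^{(i)}-\eta_i=\sum_{r\le i}2^{r-i}e_r$. Since $e_r\in\mathcal E_{<r}$, we have $(\Omega_ie_r)_i=(\Omega_re_r)_i$ for $r\le i$. Hence
$$\big((S_--\hat S_-)\phi\big)_i=\sum_{r\le i}2^{r-i}(\Omega_re_r)_i.$$
The Cauchy–Schwarz inequality now gives
$$\|(S_--\hat S_-)\phi\|^2\le\tfrac43\sum_r\|\Omega_re_r\|^2\le\tfrac13\delta^2\|\phi\|^2.\qquad\square$$

## 4. Algorithm

### 4.1. The test for arbitrary time dependence

**Algorithm 4.1.**

*Input:* the system, a bound $\kappa$, a level $\xi>\|D\|$ and a tolerance $0<\varepsilon<1$.

*Output:* a self-adjoint operator $\hat S$ with a delay-free realization.

1. Apply the scaling (2.4) and form the mesh of Lemma 2.3 with $N=\lceil200R\rceil$.
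2. Form $S$ from (2.7), using the Neumann series for $F^{-1}$.
3. Take $\delta$ as in §2.3, $\ell=\Lambda(C_1R^4/\delta)$, and $d$ from (3.1). Construct (3.2).
4. Choose $\gamma\in(2\delta,3\delta)$ and set
$$\hat S=\operatorname{diag}(S_{kk})+\gamma I+\hat S_-+\hat S_-^*.$$

The construction uses neither $G$ nor $\Delta^{-1}$. The series in step 2 converges with ratio at most $0.12$, however close $\xi$ is to $\|G\|$.

**Theorem 4.2.** *Let Assumptions 1.2 and 1.3 hold, and let $\xi>\|D\|$ and $0<\varepsilon<1$. The model produced by Algorithm 4.1 has order*
$$d\lesssim nR\,\Lambda(R\kappa/\varepsilon), \tag{4.1}$$
*and*
$$\|G\|\le\xi-\varepsilon\beta\ \Longrightarrow\ \hat S\text{ is admissible}\ \Longrightarrow\ \|G\|<\xi.$$

**Proof.** We have
$$\ell=\Lambda(C_0C_1R^6\kappa^2/\varepsilon)\le\Lambda(C_0C_1)+6\Lambda(R\kappa/\varepsilon),$$
which gives (4.1). By Propositions 3.2 and 3.3,
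$$0\prec(\gamma-2\delta)I\le\hat S-S\le5\delta I. \tag{4.2}$$
Apply Proposition 2.5 with $X=\hat S-S$ and undo the scaling. $\square$

### 4.2. The test for periodic systems

Collect the $K$ steps of (3.2) in one period. For $|z|=1$, this gives
$$\hat S(z)=\mathsf D+\mathsf C(zI-\mathsf A)^{-1}\mathsf B+\mathsf B^*(z^{-1}I-\mathsf A^*)^{-1}\mathsf C^*,$$
with constant matrices $\mathsf A,\mathsf B,\mathsf C$ and $\mathsf D=\mathsf D^*$. Here $\mathsf A=\hat A_{K-1}\cdots\hat A_0$ has size $d$ and norm at most $1/2$.

The matrices $\mathsf D$ and $\hat S(1)$ depend on $\gamma$ only through the summand $\gamma I$. By avoiding finitely many values of $\gamma$, we make both invertible. Put $\Phi=\mathsf A-\mathsf B\mathsf D^{-1}\mathsf C$ and define the symplectic pencil
$$
\mathcal P(z)=z\begin{bmatrix}I&\mathsf B\mathsf D^{-1}\mathsf B^*\\0&\Phi^*\end{bmatrix}-\begin{bmatrix}\Phi&0\\ \mathsf C^*\mathsf D^{-1}\mathsf C&I\end{bmatrix}. \tag{4.3}
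$$

**Theorem 4.3.** *Under the hypotheses of Theorem 4.2, let the system be periodic. Then the pencil (4.3) is regular, and its order is $2d\lesssim nR\,\Lambda(R\kappa/\varepsilon)$, independently of $T$ and $m$. The following statements hold.*

1. *If $z$ is an eigenvalue of $\mathcal P$ with $|z|=1$, then $G(z)$ has a singular value in $(\xi-\varepsilon\beta,\xi]$.*
2. *Every open arc of the unit circle with endpoints $z_1\ne z_2$ contains at least $\nu(z_1,\xi)-\nu(z_2,\xi-\varepsilon\beta)$ eigenvalues of $\mathcal P$, counted with multiplicity.*
3. *Say that $\xi$ is accepted if $\mathcal P$ has no eigenvalue on the unit circle and $n_+(\hat S(1))=nNK$. Then*
$$\|G\|\le\xi-\varepsilon\beta\ \Longrightarrow\ \xi\text{ is accepted}\ \Longrightarrow\ \|G\|<\xi.$$

**Proof.** For $|z|=1$, consider the equations
$$z\eta=\mathsf A\eta+\mathsf B\phi,\qquad\psi=z\mathsf A^*\psi+\mathsf C^*\phi,\qquad\mathsf D\phi+\mathsf C\eta+z\mathsf B^*\psi=0.$$
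Eliminating $(\eta,\psi)$ gives $\hat S(z)\phi=0$. Eliminating $\phi$ gives $\mathcal P(z)(\eta,\psi)=0$. Hence $\hat S(z)$ and $\mathcal P(z)$ have the same nullity. In particular $\mathcal P(1)$ is invertible, so the pencil is regular.

By (4.2), the inequalities (2.10) hold for $Z=\hat S$. If $n_0(\hat S(z))\ge1$, they give $\nu(z,\xi)<\nu(z,\xi-\varepsilon)$. This proves statement 1.

Near any point $z_0$, the number $n_+(\hat S(z))$ lies between $n_+(\hat S(z_0))$ and $(n_++n_0)(\hat S(z_0))$. It is therefore constant between eigenvalues of $\mathcal P$, and across an eigenvalue it changes by at most the multiplicity. By (2.10), it is at least $nNK+\nu(z_1,\xi)$ near $z_1$, and at most $nNK+\nu(z_2,\xi-\varepsilon)$ near $z_2$. This proves statement 2.

If $\|G\|\le\xi-\varepsilon$, then (2.10) gives $n_0(\hat S(z))=0$ and $n_+(\hat S(z))=nNK$ for all $z$, so $\xi$ is accepted. Conversely, acceptance implies these two equalities for all $z$, by continuity. Since $S\le\hat S$, we then have $(n_++n_0)(S(z))\le nNK$. By Theorem 2.6, no $G(z)$ has a singular value $\ge\xi$. Thus $\|G\|=\max_z\|G(z)\|<\xi$. $\square$

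Each test proves either $\|G\|<\xi$ or $\|G\|>\xi-\varepsilon\beta$. Bisection on $\xi$ therefore produces rigorous enclosures of the norm.

## 5. Examples and optimality of the order

We show that no other pencil can achieve statement 2 of Theorem 4.3 with an essentially smaller order. We even allow errors on both sides of the level.

**Definition 5.1.** A regular matrix pencil *resolves the level $\xi$ with accuracy $\varepsilon$* if every open arc of the unit circle with endpoints $z_1\ne z_2$ contains at least
$$\nu(z_1,\xi+\varepsilon\beta)-\nu(z_2,\xi-\varepsilon\beta)$$
of its eigenvalues, counted with algebraic multiplicity.

The pencil (4.3) has this property.

**Theorem 5.2.** *There is an absolute constant $\kappa_0$ with the following property. Let $n\ge2$, $\bar R\ge33$ and $0<\varepsilon\le5^{-30}$. Then there is an exponentially stable system (1.1) of dimension $n$ such that:*

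- *its coefficients are piecewise constant with period $2$, it has two nonzero delays, both constant, and $D=0$;*
- *$\kappa\le\kappa_0$, and $R\le\bar R$ at the level $\xi=1$;*
- *every pencil that resolves the level $1$ with accuracy $\varepsilon$ has order $\gtrsim n\bar R\,\Lambda(1/\varepsilon)$.*

For $\varepsilon\le1/\bar R$ we have $\Lambda(\bar R\kappa_0/\varepsilon)\lesssim\Lambda(1/\varepsilon)$. The lower bound then matches (4.1) simultaneously in $n$, $\bar R$ and $\varepsilon$.

**Proof.** We first work on a different time scale. Fix integers $q,r\ge1$, and put
$$L=4r+1,\qquad\theta=4q+1/L,\qquad\alpha=1/20.$$
Let $\chi_i$ be the indicator function of $[i,i+1)+4\mathbb Z$. Divide each interval $[4k+2,4k+3)$ into $L$ equal *slots*, and let $\mathbf 1_i$ indicate the union of the $i$th slots. Let $g=1$ on the first half of each slot, $g=-1$ on the second half, and $g=0$ elsewhere. Consider
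$$
\begin{aligned}
\dot x_1(t)&=-\chi_3\,x_1(t)+\chi_1\,u(t),\\
\dot x_2(t)&=-\chi_3\,x_2(t)+\alpha g\,\big[\mathbf 1_1\,(x_1(t)-x_1(t-2))+(1-\mathbf 1_1)\,x_2(t-\theta)\big],\\
y(t)&=\chi_2\,(x_1(t)-x_1(t-2))+\mathbf 1_L\,x_2(t).
\end{aligned}\tag{5.1}
$$

*Stability.* The causal operator $(d/dt+\chi_3)^{-1}$ has a kernel bounded by $e^{3/4-(t-s)/4}$. Its norm on $L^2$ and on $L^\infty$ is less than $9$. The system is triangular, and its only delayed feedback loop has gain less than $9/20$. Hence $\Delta$ is invertible and $\|\Delta^{-1}\|\lesssim1$, uniformly in $q$ and $r$. The loop gain stays below $1$ under a sufficiently small exponential weight, which gives exponential stability.

*The response.* Put $u_k=\int_{4k+1}^{4k+2}u$. On $[4k+2,4k+3)$ we have $x_1(t)-x_1(t-2)=u_k$. In the local time $s\in[0,1/L]$ of a slot, define
$$\varphi_i(s)=\frac{\big(\alpha\min(s,1/L-s)\big)^i}{i!},\qquad\varphi_0=1.$$
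For $i\ge1$ we have $\varphi_i'=\alpha g\varphi_{i-1}$, and $\varphi_i$ vanishes at both ends of the slot.

For $i\ge2$, the delay $\theta$ maps slot $i$ of period $k$ to slot $i-1$ of period $k-q$. Substitution shows that
$$x_2=u_{k-(i-1)q}\,\varphi_i\quad\text{in slot }i\text{ of period }k,$$
and that $x_2=0$ outside the slots. Therefore
$$y=u_k\chi_2+u_{k-4rq}\,\psi\qquad\text{on }[4k,4k+4), \tag{5.2}$$
where $\psi$ equals $\varphi_L$ in the last slot and is zero elsewhere. We have $0\le\psi\le1$ and
$$\vartheta:=\int_0^4\psi=\frac{2\alpha^L}{(2L)^{L+1}(L+1)!}>2L^{-6L}.$$
The inequality follows from $20\le L^2$, $2L\le L^2$ and $(L+1)!\le L^{L+1}$.

*Rescaling.* Now take $8q$ old time units as the new unit. The delays become at most $1$, and $T=2$ consists of $4q$ old periods. We may take $a=b=8q$ and $c=3$, so $R\le33q$ at the level $1$. A forcing term $f$ in the new time corresponds to $f/(8q)$ in the old time, so $\kappa$ remains bounded by an absolute constant. Singular values are unchanged.

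Take $\lfloor n/2\rfloor$ uncoupled copies of the system, and add the equation $\dot x=-x$ if $n$ is odd. The same bounds hold.

*Counting crossings.* If $u(t+T)=zu(t)$, then $u_{k-4rq}=z^{-r}u_k$. By (5.2), $G(z)$ has a single nonzero singular value $\sigma(z)$, of multiplicity $4q\lfloor n/2\rfloor$. It satisfies
$$\sigma(z)^2=\int_0^4|\chi_2+z^{-r}\psi|^2=1+2\vartheta\,\Re(z^r)+\int_0^4\psi^2. \tag{5.3}$$
Since $0\le\int_0^4\psi^2\le\vartheta\le1$,
$$\sigma(z)\ge1+\vartheta/2\ \text{ if }z^r=1,\qquad\sigma(z)\le1-\vartheta/2\ \text{ if }z^r=-1.$$
These points alternate around the circle and determine $2r$ disjoint open arcs. If $\varepsilon\le L^{-6L}$, a resolving pencil has at least $4q\lfloor n/2\rfloor$ eigenvalues in each arc. Its order is thus at least $8rq\lfloor n/2\rfloor$.

Choose $q=\lfloor\bar R/33\rfloor$. Let $r$ be the largest integer for which $L^{6L}\le1/\varepsilon$; the bound on $\varepsilon$ ensures $r\ge1$. By maximality,
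$$\Lambda(1/\varepsilon)\le6(L+4)\le54r.$$
This proves the lower bound. $\square$

**Corollary 5.3.** *For periodic systems, the number of level crossings has no bound in terms of $n$, $R$, $\kappa$ and $T$, even when it is finite. Hence no regular pencil whose order is bounded in terms of these quantities can always have the exact crossings among its eigenvalues.*

**Proof.** Take $n=2$ and $q=1$ above. By (5.3), the equation $\sigma(z)=1$ has exactly $2r$ solutions on the unit circle, and $r$ is arbitrary. $\square$

**Example 5.4.** Setting $\alpha=0$ in (5.1) gives $\sigma(z)\equiv1$. At the level $1$, every point of the unit circle is then a Floquet multiplier of (2.3). Thus the finiteness property of $\mathcal L_\xi$ in [15] does not extend to periodic systems. At the levels $0<\xi<1$ there is no multiplier on the circle, although $\|G\|>\xi$. This is why Theorem 4.3 includes an inertia check.

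## 6. Discussion of alternative approaches and concluding remarks

One could instead approximate $G$ in norm by a delay-free system and apply a standard test. This converges slowly even for constant data. The Hankel singular values of $e^{-s}/(s+1)$ decay like $1/i$ [9], so an error $\varepsilon$ requires an order proportional to $1/\varepsilon$. Spectral methods avoid this cost for constant data by being accurate only on a bounded frequency range. We approximate the Schur complement $S$, whose distant couplings pass through a product of many compact operators. That argument needs no smoothness or time invariance.

The results have the following limits.

- Theorems 4.2 and 4.3 bound the order of the model. The cost of evaluating the integrals, series and singular vectors that define it depends on how the data are represented, and is not analyzed here.
- The finite-dimensional tests require $\xi>\|D\|$, and their order bound grows as $\xi$ approaches $\|D\|$.
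- The lower bound is a worst-case statement about periodic systems and pencils that locate all crossings. It does not apply to the subclass of constant systems, or to methods that only compare $\|G\|$ with $\xi$.
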